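\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SU}{\mathrm{SU}(2)}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Capacity of Closed Vector Symbolic Architectures:\\ Quaternions Are Optimal for Nested Bundling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{vector symbolic architecture} (VSA) stores a set of symbols by ``bundling'' their vectors into one. Many VSAs round each bundle back to the space the symbols came from, so nested bundles lose signal at every level. Clarkson, Ubaru and Yang showed that pairwise bundling in the MAP-B architecture halves the signal per level. This leads to a dimension quadratic in the set size $n$.

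We determine how far this can be improved by any VSA that obeys the same basic algebraic laws. The best factor per level is exactly $32/(15\pi)\approx0.679$, and vectors of unit quaternions attain it. If binding is commutative, the best factor is $2/\pi$. Up to logarithmic factors, the optimal dimensions for testing membership by similarity are $n^{1.1167\ldots}$ and $n^{1.3029\ldots}$ respectively. No such VSA has linear capacity at any bounded fan-in.

The main step is an extremal property of $\SU$. Among all nontrivial irreducible representations of compact groups, its standard representation maximizes the expected average singular value of a sum of an even number of random elements.
\end{abstract}

\section{Introduction}

A \emph{vector symbolic architecture} assigns a random high-dimensional \emph{atomic vector} to each of $d$ symbols. It associates vectors by \emph{binding}, collects them by \emph{bundling}, and compares them by dot products. It is convenient for a bundle to be a vector of the same kind as its inputs, since it can then be stored in the same format, used as a key, or bundled again \cite{kanerva}. The MAP-B architecture arranges this by taking the sign of a sum of sign vectors.

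Clarkson, Ubaru and Yang \cite{cuy} quantified what this costs. If $n$ atomic vectors are bundled in one step, MAP-B supports membership tests in dimension $O(n\log(d/\delta))$ with failure probability $\delta$ \cite[Theorem 16]{cuy}. If they are bundled two at a time, a vector that passes through $h$ operations keeps expected similarity only $2^{-h}$ with the result \cite[Lemma 17]{cuy}. Even a balanced tree leaves a signal of $1/n$, which calls for dimension about $n^2$. An unrounded sum would keep a factor $1/\sqrt2$ per level.

One could try to close this gap with a larger alphabet, a different binding, or a bundling rule that looks at all coordinates together. This paper finds the limit of all such changes. The factor $1/2$ can be raised to $32/(15\pi)$ and no further.

\subsection{Background on Closed VSAs}

We consider all architectures with the following properties, which are exact versions of the usual design rules \cite{kanerva}.

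\begin{definition}\label{def closed}
A \emph{closed VSA} of dimension $m$ is a compact set $G$ of unit vectors in $\R^m$ with the following structure.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \textbf{Binding:} a continuous group law $(x,y)\mapsto xy$ on $G$, with identity $\one$.
\item \textbf{Similarity:} the dot product, which satisfies $\ip{gx}{gy}=\ip xy$ for $g,x,y\in G$.
\item \textbf{Atomic vectors:} independent samples from the uniform (Haar) distribution on $G$. This distribution has mean zero in $\R^m$.
\item \textbf{Bundling:} measurable, possibly randomized maps $\oplus:G^k\to G$, where $k\ge2$ is the \emph{fan-in}. The output distribution does not depend on the order of the inputs. Binding distributes over bundling: for $g,g'\in G$, the vectors $\oplus(gx_1g',\dots,gx_kg')$ and $g\,(\oplus(x_1,\dots,x_k))\,g'$ have the same distribution.
\end{itemize}
\end{definition}

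The operations need not act coordinate-wise, and entries may have infinite precision.

\begin{example}\label{ex spheres}
For $D\in\{1,2,4\}$, let a vector consist of $m/D$ blocks, each a real number, complex number or quaternion of norm one, with overall scaling $\sqrt{D/m}$. Bind by multiplying blocks. Bundle by adding blocks and normalizing each one, replacing a zero sum by a uniform unit vector. Then $D=1$ is MAP-B, and $D=2$ is the \emph{phasor} VSA \cite{plate} with normalized bundling. We call the case $D=4$ \emph{MAP-Q}.
\end{example}

\subsection{Overview of Contributions and Related Work}

We find the optimal decay rate over all closed VSAs for every even fan-in, and to within $2.3\%$ for every odd fan-in. We convert these rates into dimension lower bounds, which for even fan-in are tight up to a factor $O(\log n)$. We also give examples showing that the bounds fail when the laws are relaxed.

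\subsubsection{Connections to the Broader Literature}

Our group inequality is a relative of the sharp Khintchine inequalities for random vectors on spheres \cite{kk}, one of which we use. For two summands in a subgroup of $\SU$, it reduces to Bj\"orck's theorem that the uniform measure maximizes mean distance on a sphere \cite{bjorck}. The new task is to compare $\SU$ with all other groups and representations. Average singular values also measure the cost of rounding to a group in \cite{bks}. A loss of signal caused by restricted messages on a tree is proved in \cite{jklm}, where the restriction is bounded memory.

\subsubsection{Other Analyses of VSA Capacity}

The closest result is the depth lemma of \cite{cuy}. Further capacity bounds for superposition appear in \cite{fks,tdr}, and particular rules for repeated binary bundling are studied in \cite{sbr,reimann}. Snyder, Poursiami and Parsa \cite{spp} observe experimentally that normalizing a phasor bundle costs capacity.

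Yu et al.\ \cite{yu} introduced VSAs over finite groups and used representation theory to study which similarities they express. Yeung et al.\ \cite{ghrr} use blocks of unitary matrices. Block-wise quaternion and octonion binding is due to Hiratani and Sompolinsky \cite{hs}, who study unbinding error for unnormalized sums. The binding of MAP-Q is therefore known, and its decay rate is an elementary integral. Our contribution is the converse. We know of no earlier superlinear lower bound for nested bundling that covers all groups and all bundling rules.

\section{Technical Overview and Statements of Results}

\paragraph{Notation and Terminology.}
\begin{itemize}\setlength{\itemsep}{0pt}
\item For an $r\times r$ matrix $A$, $\ntr A\equiv\frac1r\operatorname{tr}A$ and $|A|\equiv(A^*A)^{1/2}$. Thus $\ntr|A|$ is the average singular value.
\item $\norm\cdot$ is the Euclidean norm of a vector or the operator norm of a matrix.
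\item Representations are continuous, unitary and finite-dimensional. We identify $\SU$ with the unit quaternions, that is, with the unit sphere of $\R^4$.
\item For independent uniform unit quaternions $q_i$, let $\rho_k\equiv\frac1k\E\norm{q_1+\dots+q_k}$. Lemma~\ref{lem rho} gives $\rho_2=32/(15\pi)$ and $k\rho_k^2\ge9\pi/32$.
\item Binding is \emph{self-inverse} if $xx=\one$ for all $x$, as in MAP-B.
\end{itemize}

\subsection{Bundling as a Random Walk}

\begin{definition}
A \emph{bundling tree} is a fixed rooted tree whose $n$ leaves hold the atomic vectors of $n$ of the $d$ symbols, called the \emph{members}. Each internal node bundles the vectors of its children, using fresh randomness. Different nodes may use different operators. We write $y_v$ for the vector at node $v$ and $z$ for the vector at the root. The tree \emph{separates} if every member is strictly more similar to $z$ than every non-member is.
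\end{definition}

A threshold test can be correct for all symbols only if the tree separates. This is so even when the threshold is chosen after seeing the vectors.

For a child $c$ of $v$, let $w_c\equiv y_v^{-1}y_c$. For a leaf $x$, the element $z^{-1}x$ is the product of the $w_c$ along the path to $x$. Distributivity makes this product a random walk on $G$ with conjugation-invariant steps. In each irreducible representation, the mean of a step is then a scalar. We will bound that scalar by a quantity that does not involve the bundling operator.

\paragraph{Overview of Tools and Techniques.}
Frobenius--Schur indicators give the first three moments of the squared singular values of a sum of random group elements. These moments rule out everything except subgroups of $\SU$, which we compare by a Fourier argument. To pass from expected similarity to dimension, we use a second moment recursion on the tree and a one-sided form of the Welch bound.

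\subsection{Analysis of Similarity Decay}

\begin{restatable}{theorem}{thmgroup}\label{thm group}
Let $\varphi$ be a nontrivial irreducible representation of a compact group $G$, and let $U_1,\dots,U_k$ be the images of $k\ge2$ independent uniform elements. Put
\[
s_k(\varphi)\equiv\tfrac1k\,\E\ntr|U_1+\dots+U_k|.
\]
If $k$ is even, then $s_k(\varphi)\le\rho_k$, with equality exactly when $\varphi$ has degree two and image $\SU$. For every $k$, $s_k(\varphi)^2\le 12/(13k)$.
\end{restatable}

Let $\bar\rho_k\equiv\rho_k$ for even $k$, and $\bar\rho_k\equiv\sqrt{12/(13k)}$ for odd $k$. In both cases $\bar\rho_k<1.023\rho_k$.

\begin{restatable}{theorem}{thmdecay}\label{thm decay}
In a closed VSA, let $x$ be a leaf of a bundling tree whose ancestors have fan-ins $k_1,\dots,k_h$. Then $|\E\ip xz|\le\prod_j\bar\rho_{k_j}$. In MAP-Q, $\E\ip xz=\prod_j\rho_{k_j}$. For binary trees,
\[
|\E\ip xz|\le
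\begin{cases}
(32/(15\pi))^h&\text{always},\\
(2/\pi)^h&\text{if binding is commutative},\\
2^{-h}&\text{if binding is self-inverse},
\end{cases}
\]
with equality for MAP-Q, phasors and MAP-B respectively.
\end{restatable}

In particular, the depth lemma of \cite{cuy} cannot be improved by changing only the bundling operator of MAP-B, within Definition~\ref{def closed}.

\paragraph{Roadmap for Proofs.}
Theorem~\ref{thm group} is proved in \S\ref{sec group}, and Theorem~\ref{thm decay} in \S\ref{sec decay}.

\subsection{Dimension for Membership Testing}

The next bound allows a constant failure probability.

\begin{restatable}{theorem}{thmlower}\label{thm lower}
Fix $k\ge2$ and $\gamma\in[1/2,1)$. Consider a bundling tree in a closed VSA of dimension $m$, in one of these situations:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] every fan-in equals $k$, $k$ is even, and $\gamma=\log_k(1/\rho_k)$;
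\item[(ii)] the tree is binary, binding is commutative, and $\gamma=\log_2(\pi/2)$;
\item[(iii)] the tree is binary and binding is self-inverse;
\item[(iv)] every fan-in is at most $k$, and $2\gamma=1+\log_k(13/12)$.
\end{enumerate}
Suppose $d\ge2n$, $0<\delta\le1/2$ and $d/\delta\ge n^{3\gamma}$. If the tree separates with probability at least $1-\delta$, and $n\ge n_0$, then
\[
m\ge c_0\,n^{2\gamma}\,\frac{\log(d/\delta)}{\log n}.
\]
Here $n_0$ and $c_0>0$ depend only on $k$ and $\gamma$.
\end{restatable}

\begin{restatable}{theorem}{thmupper}\label{thm upper}
Consider a tree with all fan-ins equal to $k$ and depth at most $\lceil\log_kn\rceil$. There is $m=O_k(n^{2\gamma}\log(d/\delta))$ for which a fixed threshold classifies all $d$ symbols correctly with probability at least $1-\delta$. Here $\gamma=\log_k(1/\rho_k)$ for MAP-Q. When $k=2$, the same holds for phasors with $\gamma=\log_2(\pi/2)$ and for MAP-B with $\gamma=1$.
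\end{restatable}

\paragraph{Roadmap for Proofs.}
Both theorems are proved in \S\ref{sec dim}.

\subsection{Relaxing the Laws}

Without closure, unrounded sums give dimension $O(n\log(d/\delta))$ on every tree \cite[Theorem 6]{cuy}. Four other relaxations also beat the exponent $1.1167\ldots$.

\begin{restatable}{theorem}{thmrelax}\label{thm relax}
Pairwise bundling supports membership tests for all $d$ symbols, with failure probability $\delta\le1/2$, in dimension
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $O(n\log(d/\delta))$, if bundling may depend on the order of its inputs;
\item[(b)] $O(n\log^4n\,\log(d/\delta))$, if distributivity is required only on the left;
\item[(c)] $O(n^{1.052}\log(d/\delta))$, if binding need not be associative;
\item[(d)] $O(n\log^2(d/\delta))$ in a closed VSA, if the test need not use similarity.
\end{enumerate}
\end{restatable}

\paragraph{Roadmap for Proofs.}
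The constructions are in \S\ref{sec relax}.

\subsection{Summary of Contributions}

Table~\ref{tab} lists the sharp results. We leave open the exact rate for odd fan-in, the factor $\log n$ in Theorem~\ref{thm lower}, and whether the octonion construction behind Theorem~\ref{thm relax}(c) is optimal for non-associative binding.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|l|}
\hline
Binding & Fan-in & Best rate & Exponent $\alpha$ & Attained by\\
\hline
Self-inverse & $2$ & $1/2$ & $2$ & MAP-B\\
Commutative & $2$ & $2/\pi$ & $1.3029\ldots$ & Phasors\\
Any group & $2$ & $32/(15\pi)$ & $1.1167\ldots$ & MAP-Q\\
Any group & even $k$ & $\rho_k$ & $2\log_k(1/\rho_k)$ & MAP-Q\\
\hline
\end{tabular}
\caption{The optimal dimension is $n^{\alpha+o(1)}$. Here $n$ runs over powers of the fan-in, $d\ge2n$, $\delta\le1/2$ and $n^3\le d/\delta\le n^{O(1)}$.}\label{tab}
\end{table}

\section{Preliminaries and Moment Inequalities}

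Let $\varphi$ be a nontrivial irreducible representation of a compact group, with degree $r$ and character $\chi$. Let $g$ be uniform and $U=\varphi(g)$. We use these standard facts \cite[Chapter II]{btd}.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(F1)] $\E U=0$, $\E|\chi(g)|^2=1$, and $\E[UAU^*]=(\ntr A)I$ for every matrix $A$. If the distribution of $w$ is conjugation-invariant, then $\E\varphi(w)$ is a scalar matrix.
\item[(F2)] The Frobenius--Schur indicator $\nu\equiv\E\chi(g^2)$ lies in $\{1,0,-1\}$, and $\E[\chi(g)^2]=\nu^2$. If $\nu=-1$, then $\varphi$ preserves a nondegenerate alternating form, so $r$ is even.
\item[(F3)] $\nu_3\equiv\E\chi(g^3)$ is an integer. Indeed, Newton's identity writes $g\mapsto\chi(g^3)$ as an integer combination of characters.
\end{enumerate}

The first lemma is an application of classical two-point Gaussian quadrature.

\begin{lemma}\label{lem quad}
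Let $X\ge0$ be bounded, with mean $1$, variance $\mu_2>0$ and third central moment $\mu_3$. Then $\Delta\equiv2+\mu_3/\mu_2-\mu_2$ is positive, and
\[
(\E\sqrt X)^{-2}\ge1+\frac{\mu_2}{2\Delta}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=\mu_3/\mu_2$, and let $x_1<1<x_2$ be the roots of $(x-1)^2-\kappa(x-1)-\mu_2$. Let $X'$ be the variable on $\{x_1,x_2\}$ with mean $1$. The quadratic equation shows that its next two central moments are $\mu_2$ and $\mu_3$. Also
\[
x_1x_2=1+\kappa-\mu_2=\frac{\E X\,\E X^3-(\E X^2)^2}{\mu_2}\ge0
\]
by Cauchy--Schwarz.

We claim that $\E\sqrt X\le\E\sqrt{X'}$. If $x_1=0$, equality in Cauchy--Schwarz forces $X$ to take just one nonzero value, so $X$ and $X'$ have the same distribution. Otherwise let $P$ be the cubic that matches $\sqrt x$ and its derivative at $x_1$ and $x_2$. The fourth derivative of $\sqrt x$ is negative, so the Hermite remainder formula gives $\sqrt x\le P(x)$ for $x\ge0$. Hence $\E\sqrt X\le\E P(X)=\E P(X')=\E\sqrt{X'}$.

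Let $p=\sqrt{x_1x_2}$ and $s=\sqrt{x_1}+\sqrt{x_2}$. From $X'-s\sqrt{X'}+p=0$ we get $\E\sqrt{X'}=(1+p)/s$. Finally, $s^2=2+\kappa+2p=(1+p)^2+\mu_2$, and $(1+p)^2\le2(1+p^2)=2\Delta$.
\end{proof}

The inequality in the next lemma is a special case of \cite{kk}. We include a short proof.

\begin{lemma}\label{lem rho}
$\rho_2=32/(15\pi)$, and $k\rho_k^2\ge9\pi/32$ for all $k$.
\end{lemma}

\begin{proof}
The angle $t$ between two uniform unit quaternions has density $\frac2\pi\sin^2t$ on $[0,\pi]$. So
\[
\rho_2=\frac2\pi\int_0^\pi\cos(t/2)\sin^2t\,dt=\frac{16}\pi\int_0^1s^2(1-s^2)\,ds=\frac{32}{15\pi}.
\]
For $a\in\R^3$ and a uniform unit vector $\xi\in\R^3$, direct integration gives
\[
\E\norm{a+\sqrt s\,\xi}=
\begin{cases}\norm a+s/(3\norm a)&s<\norm a^2,\\ \sqrt s+\norm a^2/(3\sqrt s)&s\ge\norm a^2,\end{cases}
\]
which is concave in $s>0$. Let $P:\R^4\to\R^3$ drop a coordinate. Since $Pq_i$ is rotation-invariant, $s\mapsto\E\norm{a+\sqrt sPq_i}$ is concave too. Write independent $N(0,I_4/4)$ vectors as $g_i=\sqrt{s_i}\,q_i$, where $s_i$ is independent of $q_i$ and has mean $1$. Applying Jensen's inequality to one summand at a time gives $\E\norm{P\sum g_i}\le\E\norm{P\sum q_i}$. The map $P$ scales the expected norm of every rotation-invariant vector by the same constant. Therefore $k\rho_k\ge\E\norm{\sum g_i}=\sqrt{9\pi k/32}$.
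\end{proof}

The last lemma adapts Welch's argument \cite{welch} to a bound on the upper tail alone.

\begin{lemma}\label{lem welch}
Let $x,y$ be i.i.d.\ unit vectors in $\R^m$, and $\psi=\ip xy$. Suppose $\Pr[\psi\ge\theta]\le\theta^{2j+1}$ for some $\theta>0$ and integer $j\ge1$. Then
\[
\E\psi^2\le4\theta^2\qquad\text{and}\qquad m\ge j\left(\frac1{11\theta^2}-1\right).
\]
\end{lemma}

\begin{proof}
We have $\E\psi^{2j+1}=\norm{\E x^{\otimes(2j+1)}}^2\ge0$. Thus
\[
\E|\psi|^{2j+1}\le2\,\E\max(\psi,0)^{2j+1}\le4\theta^{2j+1}\le(2\theta)^{2j+1}.
\]
It follows that $\E\psi^2\le4\theta^2$ and $\E\psi^{2j}\le(2\theta)^{2j}$. On the other hand, $\E\psi^{2j}$ is the squared Frobenius norm of $\E[x^{\otimes j}(x^{\otimes j})^\top]$. This matrix has trace $1$ and rank at most $\binom{m+j-1}j\le(e(m+j)/j)^j$, so $\E\psi^{2j}\ge(e(m+j)/j)^{-j}$. Compare the two bounds and use $4e<11$.
\end{proof}

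\section{Analysis of Random Sums Using Frobenius--Schur Indicators}\label{sec group}

\subsection{Three Moments}

Let $S=U_1+\dots+U_k$, and let $X$ be a uniformly chosen eigenvalue of $S^*S/k$. Then $\E\sqrt X=\sqrt k\,s_k(\varphi)$. Put $\eps=1/k$, $a=\nu/r$ and $b=\nu_3/r$.

\begin{lemma}\label{lem moments}
The variable $X$ has mean $1$, and central moments
\[
\mu_2=(1-\eps)(1+a),\qquad\mu_3=(1-\eps)\big((1-2\eps)T+\eps b\big),
\]
where $T\equiv1+3a+3a^2+r^{-2}$.
\end{lemma}

\begin{proof}
Write $Y\equiv S^*S-kI=\sum_{i<j}H_{ij}$, where $H_{ij}=U_i^*U_j+U_j^*U_i$, and regard $H_{ij}$ as an edge. If an index occurs in exactly one factor of a product of edges, the product has mean zero, because $\E U=0$. In particular $\E Y=0$.

Each $H_{ij}$ is distributed as $U+U^*$, so $\E\ntr H_{ij}^2=2+2a$ and $\E\ntr H_{ij}^3=2b$. Only repeated edges contribute to $\E Y^2$. Only triple edges and triangles contribute to $\E Y^3$. Hence
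\begin{align*}
\E\ntr Y^2&=k(k-1)(1+a),\\
\E\ntr Y^3&=k(k-1)b+k(k-1)(k-2)\,\E\ntr(H_{12}H_{23}H_{31}).
\end{align*}
The matrices $A=U_3^*U_1$ and $B=U_3^*U_2$ are independent copies of $U$, and
\[
H_{12}H_{23}H_{31}=(A^*B+B^*A)(B+B^*)(A+A^*).
\]
We evaluate $\E\ntr$ on the eight words by (F1) and (F2), noting that $\E U^2=aI$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item $A^*BB^*A=I$ gives $1$.
\item $A^*BB^*A^*$, $A^*BBA$ and $B^*AB^*A$ are conjugate to squares of uniform elements. Each gives $a$.
\item $A^*BBA^*$ gives $\ntr(\E[A^{*2}]\,\E[B^2])=a^2$.
\item $B^*(AB^*A^*)$ gives $\E[(\ntr B^*)^2]=a^2$, and $(B^*AB)A$ gives $\E[(\ntr A)^2]=a^2$.
\item $(B^*AB)A^*$ gives $\E|\ntr A|^2=r^{-2}$.
\end{itemize}
The total is $T$. The lemma follows from $\E(X-1)^j=k^{-j}\E\ntr Y^j$.
\end{proof}

\subsection{Subgroups of the Unit Quaternions}

\begin{lemma}\label{lem fourier}
Let $k$ be even, and let $u_1,\dots,u_k$ be i.i.d.\ unit vectors in $\R^4$ with $u_1$ distributed as $-u_1$. Then $\E\norm{\sum u_i}\le k\rho_k$, with equality only if $u_1$ is uniform on the sphere.
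\end{lemma}

\begin{proof}
Let $\xi$ be uniform on the unit sphere of $\R^4$. By scaling and rotation invariance, there is $c>0$ with
\[
\norm y=c\int_0^\infty\E_\xi[1-\cos(t\ip\xi y)]\,\frac{dt}{t^2}\qquad\text{for all }y\in\R^4.
\]
By symmetry, the characteristic function $f$ of $u_1$ is real. Therefore
\[
\E\norm{\textstyle\sum u_i}=c\int_0^\infty\big(1-\E_\xi[f(t\xi)^k]\big)\frac{dt}{t^2}.
\]
The average $f_0(t)\equiv\E_\xi f(t\xi)$ is the same for every distribution on the sphere, and the uniform distribution has $f(t\xi)=f_0(t)$ for all $\xi$. As $k$ is even, Jensen's inequality gives $\E_\xi[f(t\xi)^k]\ge f_0(t)^k$, which proves the bound. By strict convexity and continuity, equality forces $f(t\xi)=f_0(t)$ everywhere. This determines the distribution.
\end{proof}

\subsection{All Representations}

\thmgroup*

\begin{proof}[Proof of Theorem~\ref{thm group}]
Define the losses $\ell\equiv1/(ks_k(\varphi)^2)-1$ and $\ell_k^*\equiv1/(k\rho_k^2)-1$. We must show that $\ell\ge\ell_k^*$ for even $k$, and that $\ell\ge1/12$ always. By Lemma~\ref{lem rho},
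\begin{equation}\label{eq targets}
\frac1{12}<\ell_2^*=\frac{225\pi^2}{2048}-1<0.085,\qquad\ell_k^*\le\frac{32}{9\pi}-1<0.132.
\end{equation}
Put $u=1+a$, which is at least $1/2$ by (F2). Lemmas~\ref{lem quad} and~\ref{lem moments} give
\[
\ell\ge\frac{(1-\eps)u}{2\Delta},\qquad\Delta=2+\frac{(1-2\eps)T+\eps b}u-(1-\eps)u.
\]
Note that $T=1+3a+4a^2$ when $\nu\ne0$.

\emph{Case 1: $\nu\ge0$.} Here $u\ge1$ and $b\le1\le u^2$. Also $T\le2u^2$: for $\nu=0$ this reads $1+r^{-2}\le2$, and for $\nu=1$ we have $2u^2-T=(1-a)(1+2a)\ge0$. Using $2\le2u$, we get $\Delta\le(3-2\eps)u$, so
\[
\ell\ge\frac{k-1}{6k-4}.
\]

\emph{Case 2: $\nu=-1$ and $r\ge4$.} Here $3/4\le u<1$ and $T-u^2=a(1+3a)\le0$. If $\nu_3=r$, then $\varphi(g)^3=I$ for all $g$, which would give $\nu=\E\chi(g^{-1})=0$. So $\nu_3\le r-1$ by (F3), that is, $b\le u$. Thus $\Delta\le2+\eps(1-u)\le2+\eps/4$, and
\[
\ell\ge\frac{3(k-1)}{16k+2}.
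\]

The bounds in Cases 1 and 2 increase with $k$. Both are at least $3/34>0.088$ for $k\ge2$, and at least $3/22>0.136$ for $k\ge4$. By \eqref{eq targets}, both claims hold with strict inequality in these cases.

\emph{Case 3: $\nu=-1$ and $r=2$.} The image $\Gamma=\varphi(G)$ preserves a nonzero alternating form on $\mathbb C^2$, so it is a closed subgroup of $\SU$. If $\Gamma$ is infinite, it contains a circle. If it is finite, its order is divisible by the degree $2$. Either way it contains an element of order two, and the only such element of $\SU$ is $-I$. Hence $U$ is distributed as $-U$.

Both singular values of a quaternion, viewed as a $2\times2$ matrix, equal its norm. For even $k$, Lemma~\ref{lem fourier} now gives $\ell\ge\ell_k^*$, with equality exactly when $\Gamma=\SU$. In particular $\ell>1/12$ for $k=2$. For $k\ge3$, symmetry gives $b=0$, and $u=T=1/2$. So $\Delta=(5-3\eps)/2$ and $\ell\ge(k-1)/(10k-6)\ge1/12$.
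\end{proof}

\section{Analysis of Nested Bundling}\label{sec decay}

\subsection{One Bundling Step}

Let $y$ be the bundle of independent uniform vectors $y_1,\dots,y_k$, and let $w_c=y^{-1}y_c$. Permuting the inputs shows that all $w_c$ have the same distribution. Conjugating the inputs by a fixed $g$ preserves their joint distribution and conjugates the output, so the distribution of $w_c$ is conjugation-invariant. By (F1), $\E\varphi(w_c)=\lambda_\varphi I$ for each irreducible $\varphi$.

\begin{definition}
The \emph{retention} of the bundling operator is $\lambda\equiv\sup_\varphi|\lambda_\varphi|$, over nontrivial irreducible $\varphi$.
\end{definition}

Decomposing into irreducibles gives
\begin{equation}\label{eq contract}
\norm{\E R(w_c)}\le\lambda\quad\text{for every representation $R$ with no nonzero fixed vector.}
\end{equation}

\begin{lemma}\label{lem retention}
Every bundling operator of fan-in $k$ has $\lambda\le\bar\rho_k$. For $k=2$, $\lambda\le2/\pi$ if binding is commutative, and $\lambda\le1/2$ if it is self-inverse.
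\end{lemma}

\begin{proof}
With $S=\sum_c\varphi(y_c)$, we have $k\lambda_\varphi=\E\ntr(\varphi(y)^*S)$. For every unitary $W$, $|\ntr(WS)|\le\ntr|S|$. So $|\lambda_\varphi|\le s_k(\varphi)\le\bar\rho_k$ by Theorem~\ref{thm group}.

Now let $k=2$ and let $G$ be commutative, so that $\varphi$ has degree one. If its image is the circle, then $s_2(\varphi)=\frac1\pi\int_0^\pi\cos(t/2)\,dt=2/\pi$. Otherwise the image is the group of $q$-th roots of unity for some $q\ge2$. We show that
\begin{equation}\label{eq cot}
|\lambda_\varphi|\le\frac1q\cot\frac\pi{2q}<\frac2\pi.
\end{equation}
Write $\varphi(y_2)=e^{2\pi ij/q}\varphi(y_1)$, where $j$ is a uniform integer in $(-q/2,q/2]$. Then
\[
\lambda_\varphi=\E\big[\cos(\pi j/q)\,e^{\pi ij/q}\,\varphi(w_1)\big].
\]
For even $q$, we have $\sum_j\cos(\pi j/q)=\cot\frac\pi{2q}$, and \eqref{eq cot} follows.

For odd $q$, this sum is $1/\sin\frac\pi{2q}$. The even and the odd $j$ each contribute half of it. Indeed, $-e^{\pi i/q}$ is a nontrivial $q$-th root of unity, so $\sum_j(-e^{\pi i/q})^j=0$. Therefore
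\[
\lambda_\varphi=\frac{\omega+e^{\pi i/q}\omega'}{2q\sin\frac\pi{2q}}
\]
for some $\omega,\omega'$ in the convex hull of the $q$-th roots of unity. By convexity the numerator has modulus at most $2\cos\frac\pi{2q}$, which gives \eqref{eq cot}.

Self-inverse binding is commutative and forces $q=2$, where \eqref{eq cot} gives $1/2$.
\end{proof}

\subsection{Dependence on Depth}

For a node $v$, let $Z_v$ be the tuple of elements $y_v^{-1}x$, over the leaves $x$ below $v$.

\begin{lemma}\label{lem indep}
Each $y_v$ is uniform and independent of $Z_v$. As $c$ ranges over the children of a node, the $y_c$ are independent, the $Z_c$ are independent, and the tuple $(w_c)_c$ is independent of $(Z_c)_c$. This uses only distributivity on the left.
\end{lemma}

\begin{proof}
Multiplying every leaf on the left by a fixed $g$ preserves the joint distribution of the leaves. By distributivity and induction, $(gy_v,Z_v)$ is distributed as $(y_v,Z_v)$. Averaging over a uniform $g$ proves the first claim. The rest follows because disjoint subtrees are independent, and $(w_c)_c$ is a function of $(y_c)_c$ and fresh randomness.
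\end{proof}

Binding by $g$ preserves dot products, so it extends to an orthogonal map $L(g)$ on the span of $G$. This defines a representation $L$. It has no nonzero fixed vector, since $\E_gL(g)x=\E_g[gx]=0$ for every $x\in G$. After complexifying, \eqref{eq contract} applies to $L$.

\thmdecay*

\begin{proof}[Proof of Theorem~\ref{thm decay}]
Let $c$ be the child of $v$ on the path to $x$. By Lemma~\ref{lem indep},
\begin{equation}\label{eq walk}
\E[y_v^{-1}x]=\E[L(w_c)]\;\E[y_c^{-1}x].
\end{equation}
We have $\ip xz=\ip{z^{-1}x}\one$. So by \eqref{eq contract}, $|\E\ip xz|$ is at most the product of the retentions along the path. Lemma~\ref{lem retention} gives all the upper bounds.

For the equalities, consider one block in Example~\ref{ex spheres}. Its bundling rule commutes with all orthogonal maps of $\R^D$, so $\E[y_c\mid y_v]=\E\ip{y_c}{y_v}\cdot y_v$. The vectors along the path from $x$ to $z$ form a Markov chain. Conditioning step by step gives
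\begin{equation}\label{eq sphere}
\E\ip xz=\prod_{(c,v)\text{ on the path}}\E\ip{y_c}{y_v}.
\end{equation}
By symmetry, a factor at fan-in $k$ equals $\frac1k\E\norm{\sum_cy_c}$. This is $\rho_k$ for $D=4$. For $k=2$ it is $2/\pi$ when $D=2$, and $1/2$ when $D=1$.
\end{proof}

\section{Analysis of Membership Tests}\label{sec dim}

\subsection{A Second Moment Bound}

A small expected similarity does not by itself rule out a good test. The similarities of the members could be large most of the time, and very negative on the failure event. The next lemma excludes this. Let $\eta\equiv\E\ip xy^2$ for independent atomic vectors $x,y$.

\begin{lemma}\label{lem second}
Let $\gamma\in[1/2,1)$. Suppose all fan-ins are at most $k$, and each node of fan-in $j$ has retention at most $j^{-\gamma}$. Let $\bar\psi$ be the average similarity of the $n$ members to $z$. Then
\[
\E\bar\psi^2\le\frac\eta n+Cn^{-2\gamma},\qquad C\equiv\frac{k^2}{1-2^{\gamma-1}}.
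\]
\end{lemma}

\begin{proof}
Put $\beta=1-\gamma\in(0,1/2]$. Let $n_v$ be the number of leaves below $v$, and let $M_v\in\R^m$ be the sum of the entries of $Z_v$. At a leaf, $M_v=\one$. At an internal node, $M_v=\sum_cL(w_c)M_c$.

First, $\norm{\E M_v}\le n_v^\beta$. At a node of fan-in $j$, induction and concavity give
\begin{equation}\label{eq first}
\sum_c\norm{\E M_c}\le\sum_cn_c^\beta\le j^\gamma n_v^\beta,
\end{equation}
and Lemma~\ref{lem indep} with \eqref{eq contract} supplies the factor $j^{-\gamma}$.

Next let $\Pi=\E_g[L(g)\otimes L(g)]$, the orthogonal projection onto the fixed vectors of the tensor square of $L$. Put $N_v=(I-\Pi)\E[M_v\otimes M_v]$. Since $\Pi$ commutes with $L\otimes L$, Lemma~\ref{lem indep} gives
\[
N_v=\sum_c\E[L(w_c)^{\otimes2}]N_c+(I-\Pi)\sum_{c\ne c'}\E[L(w_c)\otimes L(w_{c'})](\E M_c\otimes\E M_{c'}).
\]
We claim that $\norm{N_v}\le Cn_v^{2\beta}$. At a leaf, $\norm{N_v}\le1$. At an internal node, apply \eqref{eq contract} on the range of $I-\Pi$ to the first sum, and \eqref{eq first} to the second. Since $2\beta\le1$, concavity gives
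\begin{align*}
\norm{N_v}&\le j^{-\gamma}C\sum_cn_c^{2\beta}+k^2n_v^{2\beta}\\
&\le(j^{-\beta}C+k^2)n_v^{2\beta}\le(2^{-\beta}C+k^2)n_v^{2\beta}=Cn_v^{2\beta}.
\end{align*}

Let $M$ and $N$ be the values at the root. Then $n\bar\psi=\ip\one M$. With $g$ uniform and independent of everything else,
\[
n^2\,\E\bar\psi^2=\ip{\one\otimes\one}N+\E\ip\one{L(g)M}^2.
\]
The first term is at most $Cn^{2\beta}$. The second equals $\E\ip{zg^{-1}}{\sum_xx}^2$, where $x$ runs over the members. The vector $zg^{-1}$ is uniform and independent of the members, which are independent with mean zero. So the second term is $n\eta$.
\end{proof}

\subsection{The Lower Bound}

\thmlower*

\begin{proof}[Proof of Theorem~\ref{thm lower}]
By Lemma~\ref{lem retention}, the hypothesis of Lemma~\ref{lem second} holds in all four situations. For (iv), use $\bar\rho_j^2\le12/(13j)\le j^{-2\gamma}$ for $2\le j\le k$. Set
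\[
\theta\equiv2\sqrt{\eta/n+Cn^{-2\gamma}}\ \ge\ 2n^{-\gamma}.
\]
By Lemma~\ref{lem second} and Markov's inequality, $\bar\psi\le\theta$ with probability at least $3/4$. On this event some member has similarity at most $\theta$.

Let $p=\Pr[\ip xy\ge\theta]$ for independent atomic vectors $x,y$. Given all vectors in the tree, each non-member has similarity at least $\theta$ with probability $p$, independently of the others. Therefore
\[
\delta\ge\tfrac34\big(1-(1-p)^{d-n}\big).
\]
Since $\delta\le1/2$, this gives $e^{-p(d-n)}\ge1-4\delta/3\ge e^{-4\delta}$. Since $d\ge2n$, we get $p\le8\delta/d$.

Let $j$ be the largest integer with $n^{\gamma(2j+1)}\le d/\delta$. By hypothesis $j\ge1$, and by maximality $5j\ge2j+3>\log(d/\delta)/\log n$. Moreover
\[
\theta^{2j+1}\ge8n^{-\gamma(2j+1)}\ge8\delta/d\ge p,
\]
so Lemma~\ref{lem welch} applies. Its first conclusion is $\eta\le16\eta/n+16Cn^{-2\gamma}$. For $n\ge32$ this gives $\eta\le32Cn^{-2\gamma}$, and hence $\theta^2\le8Cn^{-2\gamma}$. Its second conclusion then gives
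\[
m\ge j\left(\frac{n^{2\gamma}}{88C}-1\right),
\]
and the theorem follows for large $n$.
\end{proof}

\subsection{The Upper Bound}

\begin{lemma}\label{lem blocks}
Suppose the similarity is an average over $B$ independent blocks, each contributing a value in $[-1,1]$. Suppose its mean is at least $\sigma>0$ for members and zero for non-members. If $B\ge8\sigma^{-2}\log(d/\delta)$, the threshold $\sigma/2$ classifies all symbols correctly with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, each symbol is misclassified with probability at most $\exp(-B\sigma^2/8)\le\delta/d$.
\end{proof}

\thmupper*

\begin{proof}[Proof of Theorem~\ref{thm upper}]
By Theorem~\ref{thm decay}, each member has expected similarity at least $k^{-\gamma\lceil\log_kn\rceil}\ge(kn)^{-\gamma}$. Apply Lemma~\ref{lem blocks}.
\end{proof}

\section{Architectures with Fewer Laws}\label{sec relax}

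\thmrelax*

\begin{proof}[Proof of Theorem~\ref{thm relax}]
We may assume $n$ is large. In (b)--(d) we use a binary tree of depth $h=\lceil\log_2n\rceil$. In (a)--(c) we describe one block and apply Lemma~\ref{lem blocks}.

(a) Use phasors, and let $x\oplus y=(x+ty)/|x+ty|$ with $t=n^{-1/2}$. Add the members to a running bundle one at a time, each as the second argument. The angle between $x$ and $x\oplus y$ is at most $\arcsin t$, so $\E\ip x{x\oplus y}\ge\sqrt{1-t^2}$. For a uniform angle $\vartheta$,
\[
\E\ip y{x\oplus y}=\E\frac{t+\cos\vartheta}{\sqrt{1+2t\cos\vartheta+t^2}}=\frac t2+O(t^2).
\]
The rule commutes with orthogonal maps, so \eqref{eq sphere} applies. Since $(1-1/n)^{n/2}\ge1/2$, we get $\sigma=\Omega(n^{-1/2})$.

(b) Let a block be an $h\times h$ unitary matrix, with similarity $\operatorname{Re}\ntr(x^*y)$. It has $2h^2$ real coordinates. Factor $x+y=QR$, with $Q$ unitary and $R$ upper triangular with positive diagonal, and let $x\oplus y=Q$. If $x+y$ is singular, an event of probability zero, output a uniform matrix. This rule is symmetric and distributes on the left.

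The mean step is $A=\E[Q^*x]=\frac12\E R$, which is upper triangular with nonnegative diagonal. Let $c$ be the real dot product of the first columns of $x$ and $y$. Then $\E c=0$ and $\E c^2=1/(2h)$. Since $\sqrt{1+c}\ge1+c/2-c^2/2$ for $c\ge-1$,
\[
A_{11}=\tfrac12\E\sqrt{2+2c}\ge2^{-1/2}\left(1-\frac1{4h}\right).
\]
By \eqref{eq walk}, a leaf of depth $h'\le h$ has expected similarity $\ntr A^{h'}\ge A_{11}^h/h$. So $\sigma=\Omega(1/(h\sqrt n))$, and $m=O(nh^4\log(d/\delta))$.

(c) Take $D=8$ in Example~\ref{ex spheres}, with octonion multiplication. Multiplication by a unit octonion, on either side, is an orthogonal map. It can therefore be undone exactly, preserves similarity, and distributes over normalized sums. Each factor in \eqref{eq sphere} is
\[
\frac{16}{5\pi}\int_0^\pi\cos(t/2)\sin^6t\,dt=\frac{32768}{15015\pi}>2^{-0.526},
\]
so $\sigma=\Omega(n^{-0.526})$.

(d) Use sign vectors with MAP-B binding, split into $B=\lceil2n\log(2n/\delta)\rceil$ blocks of $\lceil\log_2(2dB/\delta)\rceil$ coordinates. Bundle by copying each block from an independently chosen random input. This satisfies Definition~\ref{def closed}. Accept a symbol if it agrees with $z$ on some entire block. A member survives in each block with probability at least $1/(2n)$, so the probability that some member is rejected is at most $ne^{-B/(2n)}\le\delta/2$. By a union bound over symbols and blocks, the probability that some non-member is accepted is at most $\delta/2$.
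\end{proof}

\end{document}
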